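# The signal retrieval region of Restricted Boltzmann Machines with Gaussian–binary priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a student Restricted Boltzmann Machine (RBM) that learns from the samples of a teacher RBM, with priors interpolating between Gaussian and binary variables. A replica symmetric computation of Manzan and Tantari predicts a triple point, whose load $\alpha_c$ is the smallest at which learning is possible. It also predicts that a student above $\alpha_c$ may fall back into a spin glass phase when its temperature is lowered.

We give a rigorous analysis that includes the region of broken replica symmetry. The critical load is confirmed, and the return to the spin glass phase does not occur. Below the temperature of the triple point, the boundary between spin glass and signal retrieval is the vertical line $\alpha=\alpha_c$, for every choice of priors. The proof shows that the spin glass phase is marginally stable, by means of an entropy inequality for densities in the Griffiths–Hurst–Sherman (GHS) class.

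**Highlights**

- Up to condensation on single units, the retrieval region is determined exactly, at all temperatures and for all Gaussian–binary priors.
- Above $\alpha_c$ there is no spin glass phase. Below $\alpha_c$ no estimator learns.
- For Gaussian data, binary hidden units, or binary weights above the memorization temperature, the result holds for the whole posterior.

## 1. Introduction

An RBM couples a visible layer to a hidden layer through a set of weights. With random weights it is a bipartite spin glass, and its free energy has only recently been identified. This was done for Ising spins in [1] (see also [2]), for the Hopfield model in [3], and for general bounded spins in [4]. The high temperature phase with general hidden priors is treated in [5].

Learning is the inverse problem, and the teacher-student setting is its simplest model [6–8]. Manzan and Tantari [9] studied it for priors ranging from Gaussian to binary. In the replica symmetric (RS) approximation they found paramagnetic, spin glass and signal retrieval phases meeting at a triple point, whose load depends on the teacher alone. They obtained the boundary between spin glass and retrieval numerically. It bends towards larger loads at low temperature, where they note that RS corrections are expected. The rigorous analysis in [10] concerns message passing and gradient descent, and the formulas of [1–4] do not locate this boundary.

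In this paper we prove that the boundary is vertical. Every student that is cold enough, however mismatched, learns down to the information-theoretic threshold, unless its posterior condenses on single units, as it does when an example is memorized.

The link between marginal stability and a vertical ferromagnetic boundary is due to Toulouse [11], for the Sherrington–Kirkpatrick model. For that model Lopatto [12] proved that the Parisi measure has no gap at the origin. The work closest to ours is Pei's study of vertical boundaries [13], which excludes this gap by a convexity property of the self-consistency map of one species of Ising spins. Here two such maps are composed, and each may come from a soft spin. Our main new tool is an inequality adapted to this composition (Lemma 5). We take the free energy formula of [4] as an input.

Section 2 defines the model and states the theorem. Section 3 gives the variational principle. Section 4 treats the Bayes optimal limit and Section 5 the mismatched student. The longer derivations are in the appendices.

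## 2. The teacher-student framework

Let $P_\Omega$ be the law of $X=\sqrt\Omega\,g+\sqrt{1-\Omega}\,\epsilon$, with $g$ standard Gaussian, $\epsilon$ Rademacher and $\Omega\in[0,1]$. Its Laplace transform satisfies $L(x)\le e^{x^2/2}$. For $\theta\Omega<1$ put

$$\zeta(\theta)=\log\mathbb E e^{\theta X^2/2},\qquad v(\theta)=2\zeta'(\theta)=\frac{1-\theta\Omega^2}{(1-\theta\Omega)^2},$$

and let both be $+\infty$ otherwise. The law tilted by $e^{\theta X^2/2}$ is again that of a Gaussian plus an independent symmetric two-point variable. It has variance $v(\theta)$ and Laplace transform at most $e^{v(\theta)x^2/2}$.

As in [9], each machine has one hidden unit, and the priors have parameters $\Omega_s,\Omega_{\hat\xi},\Omega_{\hat\tau},\Omega_\xi,\Omega_\tau$. A machine with weights $\xi\in\mathbb R^N$ generates

$$P(ds\mid\xi)=z(\xi)^{-1}\,\mathbb E_\tau e^{\sqrt{\beta/N}\,\tau\,\xi\cdot s}\,P(ds),\qquad z(\xi)=\mathbb E_\tau\prod_iL_s\big(\sqrt{\beta/N}\,\xi_i\tau\big).$$

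The teacher has i.i.d. weights $\hat\xi$, hidden prior $\Omega_{\hat\tau}$ and inverse temperature $\hat\beta>0$. We assume $\hat\beta\Omega_{\hat\tau}<1$, the regime in which the triple point exists. The teacher draws $M$ examples $s^a$, the rows of a matrix $S$, and $M/N\to\alpha>0$. The posterior of the student, jointly with its hidden variables $\tau\in\mathbb R^M$, is

$$\Pi(d\xi,d\tau)\propto z(\xi)^{-M}e^{\sqrt{\beta/N}\,\tau^{\top}S\xi}\,P(d\xi)P(d\tau).\tag{1}$$

For $\Omega_\xi=0$ the factor $z$ is constant and is cancelled. Learning is measured by $Q=\hat\xi\cdot\xi/N$. Define

$$\hat\lambda=\hat\beta\,v_{\hat\tau}(\hat\beta),\qquad \lambda=\beta\,v_\tau(\beta)\in(0,\infty],\qquad \alpha_c=\hat\lambda^{-2}.$$

The triple point of [9] is $\alpha=\alpha_c$, $\lambda=\hat\lambda$. Finally, let

$$\mathcal D_\varepsilon=\Big\{\max_i|\xi_i|\le\varepsilon\sqrt N,\ \max_a|\tau_a|\le\varepsilon\sqrt N\Big\}.$$

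Given $\xi$, one has $\tau_a=\Omega_\tau\sqrt{\beta/N}\,s^a\cdot\xi+O(1)$. Thus $\mathcal D_\varepsilon$ excludes example retrieval and the analogous condensation of the weights. We write "w.h.p." for "with probability tending to one over the teacher and the data".

**Theorem 1.** *For all such priors and every $\beta>0$:*

*(a) If $\alpha<\alpha_c$, every nonzero, possibly randomized, estimator $\xi(S)$ satisfies $\hat\xi\cdot\xi/(\sqrt N|\xi|)\to0$ in probability.*

*(b) If $\alpha>\alpha_c$ and $\alpha\lambda\hat\lambda>1$, there is $\varepsilon>0$ such that w.h.p.*
$$\Pi(\{|Q|\le\varepsilon\}\cap\mathcal D_\varepsilon)\le e^{-\varepsilon N}.$$

*(c) If $\alpha>\alpha_c$ and $\alpha\lambda\hat\lambda<1$, then for every $\eta>0$ there is $\varepsilon>0$ such that w.h.p.*
$$\Pi(\{|Q|\ge\eta\}\cap\mathcal D_\varepsilon)\le e^{-\varepsilon N}.$$

*The set $\mathcal D_\varepsilon$ can be omitted in (b) and (c) if*

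$$\Omega_s=1,\qquad\text{or}\qquad \Omega_\xi\Omega_\tau=0\ \text{ and }\ \beta\Omega_\tau<1.\tag{2}$$

For instance, with binary hidden units on both sides, the student learns if $\alpha\hat\beta\min(\beta,\hat\beta)>1$ and does not learn if this quantity is below one.

## 3. Free energy and variational principle

Index the weights by $r=1$ and the hidden variables by $r=2$, and set $w=(1,\alpha)$. Let $\hat\tau\in\mathbb R^M$ be the teacher's hidden variables and $\hat v=v_{\hat\tau}(\hat\beta)$. The order parameters are

$$d_1=\frac{|\xi|^2}N,\qquad d_2=\frac{|\tau|^2}M,\qquad m_1=Q,\qquad m_2=\frac{\hat\tau\cdot\tau}{M\sqrt{\hat v}}.$$

Let $y_1$ and $y_2$ have the limiting laws of $\hat\xi_i$ and $\hat\tau_a/\sqrt{\hat v}$. Both have second moment one. We fix a large $D$, take $d\in[0,D]^2$, and fix $\bar t>\beta D\max(1,\alpha)$.

Consider one layer, with prior $P=P_\Omega$. For a probability measure $\mu$ on $[0,\bar t]$ write $\mu(t)=\mu([0,t])$. For $b\in\mathbb R$, let $u$ solve the Parisi equation

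$$u_t+\tfrac12\big(u_{xx}+\mu(t)u_x^2\big)=0,\qquad u(\bar t,x)=\log\int e^{x\sigma+(b-\bar t/2)\sigma^2}P(d\sigma).\tag{3}$$

Let $dX_t=\mu(t)u_x(t,X_t)\,dt+dB_t$ with $X_0=0$, and define

$$\phi(\mu,b,x)=\mathbb E\,u(0,xy),\qquad \Gamma(t)=\mathbb E\,u_x(t,X_t)^2,\qquad \Lambda(t)=\int_0^t\Gamma,\qquad \chi=u_{xx}(0,0).$$

For a binary prior only $d=1$ occurs. Then $\phi-bd$ does not depend on $b$, and $b$ is to be ignored in statements about compactness and uniqueness.

**Lemma 2.** *The function $\phi$ is convex, lower semicontinuous, and finite exactly on $\mathcal O=\{2b-\int t\,d\mu<1/\Omega\}$. For $d>0$, the function $\phi(\mu,b,0)-bd$ is strictly convex on $\mathcal O$ and has compact sublevel sets. On $\mathcal O$:*

*(i) $u(t,\cdot)$ is even, $u_{xx}>0$, and $u_{xxx}\le0$ for $x\ge0$. Derivatives of order at least two in $x$ are bounded and depend continuously on $(\mu,b)$.*

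*(ii) The derivative of $\phi(\cdot,b,0)$ in the direction $\mu'-\mu$ is $-\frac12\int\Lambda\,d(\mu'-\mu)$.*

*(iii) $\Gamma(0)=0$, $\Gamma'(t)=\mathbb E\,u_{xx}(t,X_t)^2$, and $\Gamma(\bar t)\le\partial_b\phi(\mu,b,0)$.*

We call a continuous $\ell:[0,\bar t]\to\mathbb R$ a *minorant at $(d,m)$* if

$$\int\ell\,d\mu\le\phi(\mu,b,x)-bd-xm\qquad\text{for all }\mu,b,x.\tag{4}$$

It is *regular* if it is concave, nonincreasing and $d/2$-Lipschitz. Put $\ell^\circ(q)=\max_t[\ell(t)+qt/2]$ and

$$\mathcal J(\ell_1,\ell_2)=\min_{0\le q_r\le d_r}\Big\{\ell_1^\circ(q_1)+\alpha\ell_2^\circ(q_2)+\frac{\alpha\beta}2(d_1d_2-q_1q_2)\Big\}.\tag{5}$$

Let $\mathcal F(d,m)$ be the supremum of $\mathcal J$ over regular minorants $\ell_r$ at $(d_r,m_r)$. Since $\ell(0)\le\phi(\delta_0,0,0)=0$, the Arzelà–Ascoli theorem shows that $\mathcal F$ is upper semicontinuous and that the supremum is attained when finite. Set

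$$\Psi(d,m)=\mathcal F(d,m)+\alpha\sqrt{\beta\hat\lambda}\,m_1m_2-U(d_1),\qquad U(d_1)=\alpha\zeta_\tau(\beta d_1).$$

If $\Omega_\xi=0$ and $\beta\Omega_\tau\ge1$, take $U=0$ instead. Let $Z(\cdot)$ be the unnormalized measure in (1), with $z^{-M}$ replaced by $e^{-NU(1)}$ when $\Omega_\xi=0$.

**Proposition 3.** *For $D$ large, $\Psi_0=\max_d\Psi(d,0)$ is finite and is attained with $0<d_r<D$. Let $\eta>0$.*

*(U) For every closed $\mathcal C\subset\mathbb R$ there is $\varepsilon>0$ such that w.h.p.*
$$\frac1N\log Z\big(\mathcal D_\varepsilon\cap\{\operatorname{dist}(Q,\mathcal C)\le\varepsilon\}\big)\le\max\Big\{\sup_{d,\,m:\,m_1\in\mathcal C}\Psi(d,m),\ \Psi_0-1\Big\}+\eta.$$
*Under (2), $\mathcal D_\varepsilon$ can be omitted.*

*(L) If $d_r>0$ and $m$ is small enough, depending on $d$, then w.h.p. $\frac1N\log Z\ge\Psi(d,m)-\eta$.*

Lemma 2 and Proposition 3 are proved in Appendix A.

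If $(\mu,b)\in\mathcal O$ and $\partial_b\phi(\mu,b,0)=d$, define the *tangent minorant*

$$\ell_{\mu,b}(t)=\phi(\mu,b,0)-bd+\tfrac12\int\Lambda\,d\mu-\tfrac12\Lambda(t).$$

By Lemma 2 it is a regular minorant at $(d,0)$.

**Lemma 4.** *Let $d>0$. Every minorant at $(d,0)$ lies below a tangent one. If $\ell=\ell_{\mu,b}$ and $k$ is continuous, then, as $\eta\downarrow0$ and $m\to0$,*

- *$\ell+\eta\,(k-\int k\,d\mu)-o(\eta)$ is a minorant at $(d,0)$;*
- *$\ell-m^2/(2\chi)-o(m^2)$ is a minorant at $(d,m)$.*

*Proof.* Since $u(0,\cdot)$ is even and convex, $\phi(\mu,b,x)\ge\phi(\mu,b,0)$. Given a minorant $\ell$, minimize

$$\Delta(\mu,b)=\phi(\mu,b,0)-bd-\int\ell\,d\mu\ \ge0.$$

At the minimizer $\partial_b\phi=d$. The derivative in the direction $\delta_t-\mu$ is nonnegative, which gives $\ell(t)\le\ell_{\mu,b}(t)$.

Now let $\ell$ be tangent at $(\mu,b)$. Then $\Delta$ vanishes only at $(\mu,b)$, and its sublevel sets shrink to this point. So the minimizers of $\Delta(\mu',b')-\eta\int k\,d\mu'$ converge to $(\mu,b)$, which proves the first item. In the same way, the convex function

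$$x\mapsto\inf_{\mu',b'}\Big[\phi(\mu',b',x)-b'd-\int\ell\,d\mu'\Big]$$

equals $\chi x^2/2+o(x^2)$. Its Legendre transform is $m^2/(2\chi)+o(m^2)$, which proves the second item. ∎

## 4. Arbitrary priors: the Bayes optimal limit

We prove Theorem 1(a) by the conditioned second moment method, as in [14].

Let $\mathcal T$ be the set of $\hat\xi$ with $\big||\hat\xi|^2/N-1\big|\le N^{-1/4}$ and $\max_i|\hat\xi_i|\le\log N$. On $\mathcal T$, dominated convergence gives $\log z(\hat\xi)=\zeta_{\hat\tau}(\hat\beta)+o(1)$. W.h.p. $\hat\xi\in\mathcal T$ and $|\hat\tau|^2\le M(\hat v+\eta)$. Let $\rho_{\hat\xi}(S)$ be the density of the data with respect to $\mathbb Q=P_{\Omega_s}^{\otimes MN}$, with $\hat\tau$ restricted to this ball.

Take $\hat\xi,\hat\xi'\in\mathcal T$ with overlap $q$. Use $L_s(x)\le e^{x^2/2}$, and then the sub-Gaussian bound for the tilted hidden prior, whose expectation we denote by $\tilde{\mathbb E}$:

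$$\mathbb E_{\mathbb Q}\,\rho_{\hat\xi}\rho_{\hat\xi'}\le e^{o(N)}\,\tilde{\mathbb E}\Big[e^{\hat\beta q\,\hat\tau\cdot\hat\tau'};\,|\hat\tau|^2\le M(\hat v+\eta)\Big]\le e^{M\hat\beta^2\hat v(\hat v+\eta)q^2/2+o(N)}.$$

Under the prior, two elements of $\mathcal T$ have overlap at least $q\in(0,2]$ with probability at most $e^{-Nq^2/2+o(N)}$. If $\alpha\hat\lambda^2<1$ and $\eta$ is small, the pairs with $q\ge\varepsilon^2/2$ therefore contribute $o(1)$ to the second moment.

Normalize the estimator by $|\xi|^2=N$, and let

$$G(S)=\mathbb E_{\hat\xi}\big[\rho_{\hat\xi}(S);\ \hat\xi\in\mathcal T,\ \hat\xi\cdot\xi\ge\varepsilon N\big].$$

Two independent samples from any probability measure on this cap have mean overlap at least $\varepsilon^2$, and overlap at most $2$. So their overlap is at least $\varepsilon^2/2$ with probability at least $\varepsilon^2/4$. It follows that $\mathbb E_{\mathbb Q}G^2\to0$. Hence $\mathbb P(\hat\xi\cdot\xi\ge\varepsilon N)\le\mathbb E_{\mathbb Q}G+o(1)\to0$, and the same holds for $-\xi$. ∎

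## 5. Arbitrary priors: the mismatched setting

### 5.1. Marginal stability of the spin glass phase

Call a smooth even function $f$ *admissible* if $f''>0$, $f'''\le0$ on $[0,\infty)$, its derivatives of order at least two are bounded, and $f''(\infty)<1$. The sign condition on $f'''$ is the GHS property [15]. Let $\nu\propto e^{-x^2/2+f(x)}dx$, and let $H$ be its relative entropy with respect to the standard Gaussian. Put

$$\delta=\mathbb E_\nu x^2-1,\qquad I=\mathbb E_\nu f'^2,\qquad A=\frac{\delta^2}I,\qquad C=\frac{2H}I.$$

**Lemma 5.** *If two admissible functions satisfy $C_1+C_2\ge1$, then $A_1A_2\ge1$.*

The proof is in Appendix B.

**Proposition 6.** *Let $d_r>0$, and let $\mathcal F(d,0)$ be attained by tangent minorants $\ell_r=\ell_{\mu_r,b_r}$. Then either $\alpha\beta^2\chi_1^2\chi_2^2\ge1$, or $\mu_1=\mu_2=\delta_0$ and the minimum in (5) is attained at $q=0$.*

*Proof.* Let $\mathcal A$ be the set of minimizers in (5). The maximizer in $\ell_r^\circ(q)$ is $t_r(q)=\Gamma_r^{-1}(q)$ for $q\le\Gamma_r(\bar t)$, and $t_r(q)=\bar t$ otherwise. It is continuous, $(\ell_r^\circ)'=t_r/2$, $t_r(0)=0$ and $t_r(d_r)=\bar t$. By the choice of $\bar t$, every $q\in\mathcal A$ satisfies

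$$t_1=\alpha\beta q_2,\qquad t_2=\beta q_1,\qquad q_r=\Gamma_r(t_r).\tag{6}$$

So $\mathcal A$ lies on a strictly increasing curve through the origin. Comparing the value at $q\in\mathcal A$ with the value at $0$ gives

$$\Lambda_1(t_1)+\alpha\Lambda_2(t_2)\ge\alpha\beta q_1q_2=q_1t_1=\alpha q_2t_2.\tag{7}$$

We claim that there is a probability measure $\pi$ on $\mathcal A$ under which $t_r(q_r)$ has law $\mu_r$, for $r=1,2$. Otherwise the Hahn–Banach theorem gives continuous $k_r$ with

$$\sum_rw_r\Big(k_r(t_r(q_r))-\int k_r\,d\mu_r\Big)>0\quad\text{on }\mathcal A.$$

The first perturbation in Lemma 4 then increases $\mathcal J$ strictly. The perturbed minorants lie below tangent ones, so this contradicts optimality.

If $\pi=\delta_0$ we are in the second alternative. If $\operatorname{supp}\pi$ accumulates at $0$, then (6) and $\Gamma_r'(0)=\chi_r^2$ give $\alpha\beta^2\chi_1^2\chi_2^2=1$.

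In the remaining case let $q$ be the smallest nonzero point of $\operatorname{supp}\pi$. Then $\mu_r(t)$ equals $\rho=\pi(\{0\})$ on $[0,t_r)$. Define

$$A_r=\frac{\chi_r^2t_r}{q_r},\qquad C_r=\frac{\Lambda_r(t_r)}{t_rq_r}.$$

By (6), $A_1A_2=\alpha\beta^2\chi_1^2\chi_2^2$. By (7), $C_1+C_2\ge1$.

If $\rho=0$, then $u_{xx}(t,X_t)$ is a martingale on $[0,t_r]$, so $\Gamma_r$ is convex there. Hence $C_r\le1/2$, with equality only if $\Gamma_r$ is linear. Equality must hold for both layers, so $A_1=A_2=1$.

If $\rho>0$, then $e^{\rho u}$ solves the backward heat equation on $[0,t_r]$. Therefore $X_{t_r}/\sqrt{t_r}$ has the law $\nu$ associated with $f(x)=\rho u(t_r,\sqrt{t_r}\,x)$. This $f$ is admissible by Lemma 2(i) and (11) below. Differentiating the heat kernel twice gives $\delta=\rho t_r\chi_r$. Also $I=\rho^2t_rq_r$, and Itô's formula gives $H=\rho^2\Lambda_r(t_r)/2$. So $A_r$ and $C_r$ are the quantities of Lemma 5, and $A_1A_2\ge1$. ∎

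### 5.2. Transition to the retrieval phase

Write $\mathcal I_r(d)=\sup_\theta[\theta d/2-\zeta_r(\theta)]$. The tangent minorant with $\mu=\delta_0$ has

$$v(2b)=d,\qquad \ell(0)=-\mathcal I(d),\qquad \chi=d.$$

Moreover $u_{xx}(t,x)\le u_{xx}(t,0)=v(2b-t)\le d$, so $\Gamma(t)\le d^2t$. If $\alpha\beta^2d_1^2d_2^2<1$, then (6) forces $q=0$, and hence

$$\mathcal F(d,0)\ge-\mathcal I_1(d_1)-\alpha\mathcal I_2(d_2)+\frac{\alpha\beta}2d_1d_2.\tag{8}$$

*Proof of Theorem 1(b).* Let $d$ attain $\Psi_0$. By Lemma 4 we may take the optimal minorants to be tangent. We first show that

$$\beta\chi_1\chi_2\ge\min(\lambda,\alpha^{-1/2}).\tag{9}$$

Suppose $\alpha\beta^2\chi_1^2\chi_2^2<1$. By Proposition 6, $\chi_r=d_r$ and (8) is an equality at $d$. Since (8) also holds near $d$, the point $d$ is a local maximum of the right side of (8) minus $U(d_1)$. Stationarity in $d_2$ gives $d_2=v_\tau(\beta d_1)$. Stationarity in $d_1$ then gives $\mathcal I_1'(d_1)=0$, that is, $d_1=1$. For a binary layer the corresponding identity is automatic. Thus $\beta\chi_1\chi_2=\lambda$, and (9) follows.

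Now take $m_1=h\sqrt{\chi_1}$ and $m_2=h\sqrt{\chi_2/\alpha}$. The second perturbation in Lemma 4 gives

$$\Psi(d,m)\ge\Psi_0+h^2\Big(\sqrt{\alpha\hat\lambda\,\beta\chi_1\chi_2}-1\Big)-o(h^2).$$

By (9), $\alpha\hat\lambda\beta\chi_1\chi_2\ge\min(\alpha\lambda\hat\lambda,\sqrt\alpha\,\hat\lambda)>1$. So $\Psi(d,m)>\Psi_0$ for small $h>0$.

On the other hand, a minorant at $(d,m)$ is also one at $(d,0)$. Hence $\Psi\le\Psi_0$ whenever $m_1=0$. Apply (L), and (U) with $\mathcal C=\{0\}$. ∎

### 5.3. The paramagnetic phase

*Proof of Theorem 1(c).* Here $\lambda<\hat\lambda$, so $\alpha\lambda^2<1$. Write $v=v_\tau(\beta)$. Inequality (8) at $d=(1,v)$ gives $\Psi_0\ge0$.

In (4), take $\mu=\delta_t$, $b=(\theta+t)/2$ and $x=m/v(\theta)$. The sub-Gaussian bound gives

$$\ell(t)\le\zeta(\theta)-\frac{\theta d}2-\frac{m^2}{2v(\theta)}-\frac t2\big(d-v(\theta)\big).$$

The first three terms on the right bound $\ell^\circ(0)=\ell(0)$. If $d\ge v(\theta)$, they also bound $\ell^\circ(d-v(\theta))$. In (5) we choose $q$ and $\theta$ as follows.

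- If $d_1\ge1$ and $d_2\ge v$, take $\theta=(0,\beta)$ and $q=(d_1-1,d_2-v)$.
- If $d_1\ge1$ and $d_2<v$, take $\theta=(0,\beta)$ and $q=0$.
- If $d_1<1$, take $\theta=(0,\beta d_1)$ and $q=0$.

In the first two cases, the terms not involving $m$ sum to at most $\alpha\zeta_\tau(\beta)+\alpha\lambda(d_1-1)/2$. This is at most $U(d_1)$, by convexity of $\zeta_\tau$. In the third case they sum to $U(d_1)$, and $v_\tau(\beta d_1)\le v$. Therefore

$$\Psi(d,m)\le-\frac{m_1^2}2-\frac{\alpha m_2^2}{2v}+\alpha\sqrt{\beta\hat\lambda}\,m_1m_2.$$

This form is negative definite when $\alpha\lambda\hat\lambda<1$. In particular $\Psi_0=0$. Apply (L), and (U) with $\mathcal C=\{|m_1|\ge\eta\}$. ∎

### 5.4. The role of the priors

The region $\{\alpha>\alpha_c,\ \alpha\lambda\hat\lambda>1\}$ does not depend on $\Omega_\xi$, $\Omega_{\hat\xi}$ or $\Omega_s$. The student enters only through $\lambda$, which increases with $\beta$ and with $\Omega_\tau$. A Gaussian hidden unit therefore gives the largest region, as predicted in [9].

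The argument does not assume the RS value $d_1=1$. Indeed, if $\Omega_\xi>0$ and $\beta\Omega_\tau\ge1$, then $U(1)=\infty$, so this value is never optimal.

## 6. Conclusions

The critical size of [9] is a sharp threshold at every temperature below the triple point, and not only at a well chosen one. The low temperature return to the spin glass phase is an artifact of the RS approximation.

The theorem does not cover the boundary lines themselves. Outside (2), it leaves condensation as an alternative to the stated behavior. For binary weights this alternative is example retrieval, whose boundary we have not located. When $\Omega_\xi\Omega_\tau>0$ and $\Omega_s<1$, we have not excluded condensation. Machines with several hidden units are a natural next case.

## Appendix A. Derivation of the variational principle

### A.1. Proof of Lemma 2

We use the control representation [16, 17]

$$u(0,x)=\sup_c\,\mathbb E\Big[u\Big(\bar t,\,x+B_{\bar t}+\int\mu(t)c_t\,dt\Big)-\frac12\int\mu(t)c_t^2\,dt\Big],\tag{10}$$

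over square integrable adapted $c$. It also defines $u(0,x)$ when this is infinite. It shows that $u(0,x)$ is lower semicontinuous and jointly convex in $\mu$, $x$ and the exponent of the terminal condition. It also shows that the functional $\phi^K$ of the prior restricted to $[-K,K]$ increases to $\phi$.

For $\Omega>0$ and $(\mu,b)\in\mathcal O$, direct substitution gives

$$u(t,x)=\tfrac12a(t)x^2+\tilde u(t,a(t)x)+c_0(t),\qquad \frac1{a(t)}=\frac1\Omega+\bar t-2b-\int_t^{\bar t}\mu(t')\,dt'.\tag{11}$$

Here $\tilde u$ solves the Ising Parisi equation in the time $\int a^2dt$, with terminal value $\log\cosh(\sqrt{1-\Omega}\,\cdot/\Omega)$. The set $\mathcal O$ is $\{1/a(0)>0\}$. Moreover $\tilde u\ge0$ and

$$c_0(0)\ge\tfrac12\log a(\bar t)+\tfrac12\int_0^{\bar t}a-\text{const}\ge\tfrac12\log a(0)-\text{const}.$$

So $\phi$ diverges at the boundary of $\mathcal O$, and it is infinite outside by monotonicity in $b$. As $b\to-\infty$, $\phi$ decreases at most logarithmically. This proves compactness of the sublevel sets.

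By (11), the regularity and the Itô identities known in the Ising case [16, 17] carry over. In particular, the optimal control is the martingale $c_t=u_x(t,X_t)$, with $dc_t=u_{xx}\,dB_t$. This gives (ii) and (iii), since $\partial_b\phi=\mathbb E[u_{xx}+u_x^2](\bar t,X_{\bar t})$.

The function $u_{xxx}$ solves a linear homogeneous parabolic equation on $x>0$. It vanishes at $x=0$ and has nonpositive terminal data. The maximum principle gives the sign in (i).

For strict convexity, suppose that $\phi(\cdot,\cdot,0)$ is affine between $(\mu,b)$ and $(\mu',b')$. Insert the optimal control of the midpoint in (10) at both ends. Strict convexity of the terminal log-Laplace transform forces $b=b'$ (if $\Omega>0$) and $\int(\mu(t)-\mu'(t))c_t\,dt=0$ almost surely. Since $u_{xx}>0$, the Itô isometry gives $\mu=\mu'$. ∎

### A.2. Bounded spins and Gaussian couplings

We use [4, Theorems 1.1 and 2.4], rewritten in our signs and normalization. Consider finitely many species $j$, of sizes $N_j$ with $N_j/N\to w_j$, and with finitely supported priors. Let the Hamiltonian be centered Gaussian with covariance $N\Xi(R)$. Here $R_j$ is the overlap normalized by $N_j$, and $\Xi$ is a polynomial with nonnegative coefficients and $\Xi(0)=0$.

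A *path* is a bounded nondecreasing function $[0,1)\to[0,\infty)$, identified with its law. Let $u^h$ solve (3) with $h(\sigma)$ in place of $b\sigma^2$, for any horizon containing the support of $\mu$. For single-spin laws $\nu_j$ with second moments $d_j$, put

$$\varphi_j(\mu)=\inf_h\Big\{u^h(0,0)-\int h\,d\nu_j\Big\},\qquad \mathcal S_j(q)=\sup_{\text{paths }t}\Big\{\varphi_j(t)+\frac12\int_0^1qt\Big\}.$$

The free energy of the configurations whose empirical measures tend to $(\nu_j)$ converges to

$$F(\nu)=\frac12\Xi(d)+\inf_{\text{paths }q}\Big\{\sum_jw_j\mathcal S_j(q_j)-\frac12\int_0^1\Xi(q)\Big\}.\tag{12}$$

Moreover,

$$\varphi_j(t)=\inf_q\Big\{\mathcal S_j(q)-\frac12\int_0^1qt\Big\}.\tag{13}$$

Since overlaps are bounded by $d_j$, the function $\varphi_j$ is $d_j/2$-Lipschitz in $L^1$. So only paths $q_j\le d_j$ matter.

The next lemma is a constrained variant of the duality used in [4, Section 10]. Restrict both priors to $[-K,K]$, and take

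$$\Xi=\alpha\beta\big[(R_1+e_1)(R_2+e_2)-e_1e_2\big].\tag{14}$$

Here $e_r\ge0$ and $d_r+e_r\le D$. For a binary layer, $e_r=0$ and $e_r/\Omega_r=0$.

**Lemma 7.** *In the limit of a shrinking window around $(d,m)$, the free energy of this model is at most $\mathcal F(d+e,m)+\sum_rw_re_r/(2\Omega_r)$. If $e=0$, $d_r>0$ and $m$ is small, it is at least $\mathcal F(d,m)-o_K(1)$.*

*Proof.* Round the spins to a finite grid. Approximate each $y_r$ in $L^2$ by $n$ equally likely values $y_{rj}$, and split the layer into $n$ species accordingly. As the approximation is refined, the errors in the free energy and in $(d,m)$ vanish, and $\phi^K$ is approximated locally uniformly. There are polynomially many empirical measures, so it suffices to bound $F(\nu)$. A bar denotes the average over $j$.

*Upper bound.* By (10), $\varphi_j$ is convex in the law $\mu$. Also, $\mathcal S_j(q)$ is the supremum of $\varphi_j(\text{law of }t)+\frac12\mathbb E[qt]$ over all couplings of $q$ with a bounded variable $t\ge0$. A mixture decomposition of the law of $q$ induces one of any coupling. So $\mathcal S_j$ is convex in the law of $q$, and it is lower semicontinuous.

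By the rearrangement inequality, the infimum in (12) may be taken over all joint laws of $(q_j)$. Write each $\mathcal S_j$ as the supremum of its continuous affine minorants, and apply the minimax theorem. For every $\eta>0$ we obtain continuous functions $k_{rj}$ with $\int k_{rj}(q)\le\mathcal S_{rj}(q)$ for all paths $q\le d_{rj}$, such that

$$\kappa_1+\alpha\kappa_2-\frac{\alpha\beta}2\tilde q_1\tilde q_2\ge V\qquad\text{for all }q_{rj}\in[0,d_{rj}].\tag{15}$$

Here

$$\kappa_r=\overline{k_{rj}(q_{rj})}-\frac{e_r}{2\Omega_r},\qquad \tilde q_r=\bar q_r+e_r,$$
$$V=F(\nu)-\sum_r\frac{w_re_r}{2\Omega_r}-\frac{\alpha\beta}2(d_1+e_1)(d_2+e_2)-\eta.$$

Set $\ell_r(t)=\min_{(q_{rj})_j}[\kappa_r-t\tilde q_r/2]$. This function is concave, nonincreasing and $(d_r+e_r)/2$-Lipschitz. Use (13), with $h=b\sigma^2+xy_{rj}\sigma$ in the definition of $\varphi_{rj}$. After removing the rounding, this gives

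$$\int\ell_r\,d\mu\le\phi^K(\mu,b,x)-bd_r-xm_r-\frac{e_r}2\Big(\frac1{\Omega_r}+\int t\,d\mu\Big).$$

On $\mathcal O$ the last term is at most $-be_r$. So $\ell_r$ is a regular minorant at $(d_r+e_r,m_r)$.

Now minimize (15) over the $q_{2j}$, and use $\ell(t)\le\ell^\circ(q)-qt/2$. Then do the same with the $q_{1j}$. The result is

$$\ell_1^\circ(q_1)+\alpha\ell_2^\circ(q_2)-\frac{\alpha\beta}2q_1q_2\ge V\qquad\text{for all }0\le q_r\le d_r+e_r,$$

which is the upper bound.

*Lower bound.* Let $\ell_r$ be minorants at $(d_r,m_r)$. For $K$ large and $m$ small, $(d_r,m_r)$ lies in the relative interior of the attainable moments. Hence $\phi^K-bd_r-xm_r$ is coercive in $(b,x)$, uniformly in $\mu$ and under fine rounding. By monotone convergence on a compact set, $\ell_r-o_K(1)$ is a minorant for the truncated and rounded prior.

By Lagrange duality, the maximum of $\overline{\varphi_{rj}}(\mu)$ over the $(\nu_{rj})_j$ with moments $(d_r,m_r)$ equals $\inf_{b,x}[\phi^K-bd_r-xm_r]$. The function $\overline{\varphi_{rj}}(\mu)$ is concave in $\nu$ and convex in $\mu$. By the minimax theorem, a single $\nu$ satisfies

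$$\overline{\varphi_{rj}}(\mu)\ge\int\ell_r\,d\mu-o_K(1)\qquad\text{for all }\mu.$$

In each $\mathcal S_{rj}$ choose the path $t_r(\bar q_r)$, where $t_r(q)$ is a nondecreasing selection of maximizers in $\ell_r^\circ(q)$. Then (12) gives $F(\nu)\ge\mathcal J(\ell_1,\ell_2)-o_K(1)$. ∎

### A.3. Proof of Proposition 3

The separation of large entries below is in the spirit of [3]. Constants $C$ do not depend on $K$ or $\varepsilon$.

*The data.* W.h.p. the entries of $\hat\xi$ and $\hat\tau$ are at most $\log N$ in modulus, and their empirical laws converge together with their second moments. We condition on such a teacher. The entries of $S$ are then independent, with laws tilted by $e^{\theta_{ai}s}$, where $\theta_{ai}=\sqrt{\hat\beta/N}\,\hat\tau_a\hat\xi_i$.

Thus $S=\theta+W$, up to a matrix of norm $o(1)$. The entries of $W$ are independent and centered, with variance $1+o(1)$ and Laplace transform at most $e^{x^2/2}$. Each is a Gaussian plus an independent bounded variable. W.h.p. $\|S\|,\|W\|\le C\sqrt N$. The matrix $\theta$ contributes $N\alpha\sqrt{\beta\hat\lambda}\,m_1m_2+o(N)$ to the exponent.

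*The norms.* The exponent in (1) is at most $CN\sqrt{d_1d_2}$, and $z\ge1$. If one layer is binary, the Gaussian tails of the other prior dominate this term.

Otherwise, bound the exponent by $|\tau|^2/8+C'Nd_1$. Since $L_s(x)\ge e^{x^2/4}$ for $|x|\le1$, on $\mathcal D_\varepsilon$ with $\varepsilon$ small we have

$$z\ge P(\varrho\le|\tau|\le\varrho+1)\,e^{\beta\varrho^2d_1/4}.$$

We choose $\varrho$ with $\alpha\beta\varrho^2/4>C'+1$. In both cases, the configurations with $\max_rd_r>D/2$ contribute at most $e^{-c_DN}$, where $c_D\to\infty$ as $D\to\infty$.

The tangent minorants at $\delta_0$ give $\mathcal F(d,0)\ge-\mathcal I_1(d_1)-\alpha\mathcal I_2(d_2)$. So $\Psi_0$ is bounded below independently of $D$, and we take $D$ with $-c_D<\Psi_0-1$.

*The normalization.* We always have $\log z\le\zeta_\tau(\beta d_1)$. On $\mathcal D_\varepsilon\cap\{d_1\le D\}$, for every fixed $\varrho$,

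$$\log z\ge\log\mathbb E\big[e^{\beta d_1\tau^2/2};|\tau|\le\varrho\big]-o_\varepsilon(1).$$

The first term on the right increases to $\zeta_\tau(\beta d_1)$ as $\varrho\to\infty$.

*Large entries.* Write $\xi=\xi'+\xi''$, where $\xi''$ keeps the entries of modulus above $K$, and similarly $\tau=\tau'+\tau''$. There are at most $CN/K^2$ such entries. Round them to integers. The following statements hold with errors $o_K(1)N$ in the exponent.

- The number of pairs $(\xi'',\tau'')$ is $e^{o_K(1)N}$.
- The prior weight of a pair is at most $\exp(-N\sum_rw_re_r/2\Omega_r)$, where $e_1=|\xi''|^2/N$ and $e_2=|\tau''|^2/M$.
- The term $\tau''^{\top}W\xi''/\sqrt N$ is negligible, by a union bound.
- The large entries do not affect $m$, by uniform integrability of the squared teacher entries.
- The layers of $\xi'$ and $\tau'$ may be restored to their full sizes with fresh spins of modulus at most one.

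Fix a pair and a window for $(d,m)$. The logarithm of the remaining integral is a convex $C\sqrt N$-Lipschitz function of $W$. By Gaussian concentration and Talagrand's convex concentration inequality, it deviates from its mean by $\eta N$ with probability at most $Ce^{-\eta^2N/C}$. For large $K$ this allows a union bound over all pairs.

In the mean, replace $W$ by a standard Gaussian matrix, one entry at a time. The third derivative in $W_{ai}$ is at most $CN^{-3/2}\sup|\tau_a\xi_i|^3$. On $\mathcal D_\varepsilon$ the total error is therefore

$$O(K^6\sqrt N+K^3\varepsilon N)+o(N).$$

The resulting model is (14). Cover the range of $(d,m)$ by small windows and apply Lemma 7. The terms $e_r/(2\Omega_r)$ cancel against the prior weight. Let $N\to\infty$, then $\varepsilon\to0$, then shrink the windows, and finally let $K,\varrho\to\infty$. Upper semicontinuity gives (U).

*The cases (2).* If $\Omega_s=1$, then $W$ is Gaussian and $\log z=\zeta_\tau(\beta d_1)$, so $\mathcal D_\varepsilon$ is never needed. In the other two cases the bound on the norms does not use $\mathcal D_\varepsilon$. We apply Jensen's inequality to the couplings of the large entries.

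- If $\Omega_\xi=0$ and $\beta\Omega_\tau<1$, averaging over the rows in the support of $\tau''$ gives a factor at most $e^{\beta|\tau''|^2/2}$. The prior weight absorbs it.
- If $\Omega_\tau=0$, put $x_i=\sqrt{\beta/N}\,\xi''_i$. Then $\mathbb Ee^{x_i\tau_aS_{ai}}\le L_s(x_i)e^{|x_i\theta_{ai}|}$. The factors $L_s(x_i)$ cancel the corresponding factors of $z^{-M}$, and $\sum_{a,i}|x_i\theta_{ai}|=o_K(1)N$.

In both cases only bounded spins remain, with $e=0$, and the replacement error is $o(N)$.

*The lower bound.* Restrict to entries bounded by $K$ and to a window around $(d,m)$. Use $\log z\le\zeta_\tau(\beta d_1)$, the same replacement and concentration, and Lemma 7. This proves (L) for the restricted integral.

Comparing with the bound on the norms shows that maximizers of $\Psi(\cdot,0)$ have $d_r<D$. They have $d_r>0$, because letting $b\to-\infty$ in (4) shows that no minorant exists at $d=0$. ∎

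## Appendix B. Proof of Lemma 5

Let $g=f'$. On $[0,\infty)$ the function $g$ is increasing and concave, so $g/x$ is nonincreasing and $f$ is concave in $x^2$. Integration by parts gives $\delta=\mathbb E[xg]>0$. Put

$$E=\frac{2H}{\delta^2},\qquad Y=\frac{1+\delta}A-1,\qquad\text{so that }C=AE.$$

We use the classical cut criterion. If two laws of $x^2$ have the same mean, and the difference of their densities has sign pattern $+,-,+$, then the first gives the smaller expectation to every concave function of $x^2$.

### B.1. The range of the parameters

Chebyshev's association inequality, under $|x|\nu$ and under $\nu$, gives

$$I\,\mathbb E|x|\le\delta\,\mathbb E|g|,\qquad \mathbb E|g|\,\mathbb E|x|\le\delta.$$

Comparison with the Gaussian of the same variance, by the cut criterion, gives $(\mathbb E|x|)^2\ge\frac2\pi(1+\delta)$. Hence

$$A\ge\frac2\pi(1+\delta).\tag{16}$$

### B.2. An extremal density

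We show that

$$E\le\frac4{7+4\delta}\qquad\text{for }\delta\le\frac74.\tag{17}$$

Let $\nu_*\propto e^{-x^2/2+a|x|}$ have the same variance as $\nu$, and let $H_*$ be its relative entropy. The function $\log(\nu/\nu_*)$ is convex on $[0,\infty)$. The cut criterion gives $\mathbb E_\nu f\le\mathbb E_{\nu_*}f$, so $H\le H_*$ by the Gibbs variational principle.

Under $\nu_*$, let $\omega=\mathbb E|x|$ and $\rho=\omega^2/\operatorname{Var}|x|$. Then

$$\delta=a\omega,\qquad \frac{d\omega}{da}=\operatorname{Var}|x|=1+\delta-\omega^2,\qquad \frac{dH_*}{da}=a\operatorname{Var}|x|.$$

Taking $\delta$ as the variable, these give

$$\frac{d(2H_*)}{d\delta}=\frac{2\delta}{\rho+\delta},\qquad \frac{d\rho}{d\delta}=\frac{\rho(1+\rho)(2+\delta-\rho)}{(\rho+\delta)(1+\delta)},\qquad \rho(0)=\frac2{\pi-2}>\frac74.$$

On the line $\rho=\frac74+\frac23\delta$ we have $d\rho/d\delta>\frac23$, because coefficient by coefficient

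$$\Big(\frac{77}{16}+3\delta+\frac49\delta^2\Big)\Big(\frac14+\frac\delta3\Big)>\frac23\Big(\frac74+\frac53\delta\Big)(1+\delta).$$

So $\rho$ stays above this line. For $\delta\le7/4$ it follows that

$$\frac{d(2H_*)}{d\delta}\le\frac{2\delta}{7/4+5\delta/3}\le\frac d{d\delta}\,\frac{\delta^2}{7/4+\delta}.$$

Integration proves (17).

### B.3. Entropy and Fisher information

We show that

$$E\le E_1(\delta,Y):=\frac12-\frac{4\delta}{12+9\delta}+\frac Y4+\frac{\delta Y^{3/2}}9.\tag{18}$$

Let $p=e^{-V}$ be the density of $z=x/\sqrt{1+\delta}$. It has unit variance, and $V'$ is convex on $[0,\infty)$. Its relative Fisher information is

$$R=\mathbb E(V'-z)^2=(1+\delta)I-\delta^2=\delta^2Y.$$

In particular $Y\ge0$.

*A Poincaré inequality.* Let $k(z)=p(z)^{-1}\int_z^\infty(s^2-1)p(s)\,ds$. The function $(z-k)p$ vanishes at $0$ and at $\infty$. Its derivative $z^2(1-V'/z)p$ changes sign at most once on $(0,\infty)$, from $+$ to $-$. So $k\le z$ there. For even $h$, Hoeffding's covariance formula on the half-line and the Cauchy–Schwarz inequality give

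$$\operatorname{Var}h\le\mathbb E\Big[\frac k{2z}h'^2\Big]\le\frac12\mathbb Eh'^2.\tag{19}$$

*The Stein kernel.* Let $T(z)=p(z)^{-1}\int_z^\infty sp(s)\,ds$; see [18] for its use in entropy inequalities. It satisfies $\mathbb E[zh]=\mathbb E[Th']$ and $\mathbb ET=1$. It is nonincreasing in $|z|$, because $V$ is convex in $z^2$. Put $\vartheta=1/T(0)\le1$.

We have $V'=(z+T')/T$. Applying the Stein identity to $z/T^2$ gives

$$R=\mathbb E\frac{(T-1)^2}T+\mathbb E\big[(\log T)'^2\big].$$

The first term is at least $\vartheta\operatorname{Var}T$. The inequality $(T-1)\log T\ge2(T-1)^2/(1+T)$ gives

$$\operatorname{Cov}(T,\log T)\ge\frac{2\vartheta}{1+\vartheta}\operatorname{Var}T.$$

With (19) and the Cauchy–Schwarz inequality we obtain

$$R\ge\Big(\vartheta+\frac{8\vartheta^2}{(1+\vartheta)^2}\Big)\operatorname{Var}T\ge\Big(3\vartheta-\frac12(1-\vartheta)^2\Big)\operatorname{Var}T.$$

Let $\omega=\mathbb E|z|$, which is at least $\sqrt{2/\pi}$ by the cut criterion. Then $\vartheta=2p(0)/\omega$, and

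$$\omega-2p(0)=\mathbb E\big[(z-V')(\operatorname{sign}z-\omega z)\big]\le\sqrt{R(1-\omega^2)}.$$

Therefore $1-\vartheta\le\sqrt{(\pi/2-1)R}$.

Finally, $\mathbb EV''=1+R$ and $\mathbb E[TV'']=1$, so $\operatorname{Var}V''\ge R^2/\operatorname{Var}T$ when $R>0$. Altogether,

$$\mathbb E(V''-1)^2=R^2+\operatorname{Var}V''\ge R\big(3-2.27\sqrt R+0.71R\big).\tag{20}$$

*Integration along the flow.* The Ornstein–Uhlenbeck flow preserves unit variance. It also preserves convexity of $V'$ on $[0,\infty)$, by the maximum principle used in A.1. So (20) holds along the flow. The relative entropy $H_0$ of $p$ and the information $R$ evolve by [19]

$$\dot H_0=-R,\qquad \dot R=-2R-2\,\mathbb E(V''-1)^2.$$

It follows that

$$2H_0\le\int_0^R\frac{d\rho}{4-2.27\sqrt\rho+0.71\rho}\le\int_0^R\Big(\frac14+\frac{\sqrt\rho}6\Big)d\rho=\frac R4+\frac{R^{3/2}}9.$$

The second inequality holds because, for $t\ge0$,

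$$(4-2.27t+0.71t^2)\Big(\frac14+\frac t6\Big)-1\ge t\,(0.099-0.201t+0.118t^2)\ge0.$$

Now $2H=\delta-\log(1+\delta)+2H_0$. By Jensen's inequality,

$$\frac{\delta-\log(1+\delta)}{\delta^2}=\frac12-\delta\int_0^1\frac{t^2\,dt}{1+\delta t}\le\frac12-\frac{4\delta}{12+9\delta}.$$

This proves (18).

### B.4. Conclusion

Let

$$\psi(A)=\frac{17A+1}{18(A+1)}.$$

This function is strictly increasing and satisfies $\psi(A)+\psi(1/A)=1$. We claim that

$$C\le\psi(A)\qquad\text{whenever }A\le\pi/2.\tag{21}$$

The lemma follows from this claim. If $A_1A_2<1$, then (16) gives $A_1,A_2<\pi/2$, and so $C_1+C_2<\psi(A_1)+\psi(1/A_1)=1$.

To prove (21), note that $\delta<3/2$ by (16), and that $A<11/7$. Define

$$\delta_A=\frac{(9A-7)(8A+1)}{4(17A+1)},\qquad\text{so that}\qquad\frac4{7+4\delta_A}=\frac{\psi(A)}A.$$

If $\delta\ge\delta_A$, then (17) gives the claim. Otherwise $A>7/9$ and $(A-1)_+\le\delta<\delta_A\le7/8$. At fixed $A$, the function $E_1(\delta,(1+\delta)/A-1)$ is convex in $\delta$. So it suffices to check $AE_1\le\psi(A)$ at the two endpoints.

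*Left endpoint.* For $A\le1$ we have $AE_1=(1+A)/4$, and the inequality reduces to $(9A-7)(A-1)\le0$. For $A\ge1$ we have $AE_1=A(11+A)/(6+18A)$, and it reduces to $(A-1)(3A^2-12A+1)\le0$. Both hold.

*Right endpoint.* At $\delta=\delta_A$,

$$Y=\frac27-\frac{3(4A-1)}{7A(8A+1)}\,\delta\le\frac27-0.106\,\delta,$$

since the fraction decreases in $A$ and equals $111/1045$ at $A=11/7$. By convexity and a check at $\delta=0$ and $\delta=7/8$, we have $Y^{3/2}\le0.153-0.0765\,\delta$. Hence

$$E_1\le\frac12-\frac{4\delta}{12+9\delta}+\frac1{14}-\delta\,(0.0095+0.0085\,\delta).$$

On the other hand,

$$\frac4{7+4\delta}=\frac12-\frac{4\delta}{12+9\delta}+\frac1{14}-\frac{\delta(8\delta-1)}{147+194.25\,\delta+63\,\delta^2}.$$

It remains to observe, using $\delta^3\ge2\delta^2-\delta$, that

$$(0.0095+0.0085\,\delta)(147+194.25\,\delta+63\,\delta^2)+1-8\delta\ \ge\ 2.39-5.44\,\delta+3.3\,\delta^2\ >\ 0.$$

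This proves (21) and Lemma 5. ∎
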